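# Near-Optimal Workload-Driven Estimation of Key–Foreign Key Antijoins with Range Selections

Claude

*Autonomous unpublished manuscript*

Rusu et al. proposed estimating antijoin cardinality from independent samples of two relations with the help of past queries. In this article, we determine, up to polylogarithmic factors, how much such a workload can help in the worst case. We consider key–foreign key antijoins over relations of at most $N$ tuples, with at most $m$ matches per outer tuple, range selections on a fixed number $d$ of inner attributes, and Bernoulli samples with a fixed inner ratio $q<1$. After $k$ past queries drawn from the same distribution as the new one, the optimal expected absolute error is

$$\Big(\frac Nk\Big)^{1-\theta/2}\min\{m,k^{1/d}\}^{(d-1)/2},\qquad \theta=\min\Big\{1,\frac q{1-q}\Big\},$$

provided that $m\ge\operatorname{polylog}N$ and $k\le N/\operatorname{polylog}N$. The upper bound uses only the predicates and cardinalities of past queries. The lower bound also allows their full match frequency histograms, or any synopsis of $k$ bits. In contrast, an estimator that keeps past histograms but discards their predicates has worst-case error $N^{1-\theta/2}$, again up to polylogarithmic factors, however long the workload is. The general optimal estimator takes exponential time. We give a polynomial-time version for $d=1$ and for polylogarithmic $m$.

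## 1. INTRODUCTION

An antijoin returns the tuples of an outer relation $R$ that have no match in an inner relation $S$. Its cardinality is hard to estimate from samples, because a tuple with no sampled match may have matches outside the sample. The difficulty is inherent. With sampling ratio $q$, the best worst-case error is about $N^{1-\theta/2}$, where $\theta=\min\{1,q/(1-q)\}$ [Polyanskiy et al. 2017; Polyanskiy and Wu 2019]. For a 1% sample, the exponent is $197/198$.

Rusu et al. [2015] bring in a second source of information, the query workload. They fit a prior to the match frequency histograms of past queries and use it to choose a linear estimator over the sample histogram. Their evidence for its accuracy is experimental. This leaves open how accurate any estimator can be when it has both samples and a workload.

*Motivating Example.* Suppose that the following query is issued repeatedly with different parameters.

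```sql
SELECT COUNT(*) FROM supplier
WHERE s_acctbal BETWEEN :a1 AND :a2 AND NOT EXISTS (
  SELECT * FROM lineitem
  WHERE l_suppkey = s_suppkey AND l_shipdate BETWEEN :b1 AND :b2)
```

The subquery selects on $d=1$ attribute. A second range, on price, gives $d=2$. Take $q=1/3$ and $k=\sqrt N$ past queries, and place no limit on the number of matches. Our results give the following optimal worst-case errors, up to polylogarithmic factors.

| Information used | $d=1$ | $d=2$ |
|---|---|---|
| Samples only | $N^{3/4}$ | $N^{3/4}$ |
| Samples and past histograms, without their predicates | $N^{3/4}$ | $N^{3/4}$ |
| Past predicates and cardinalities, no sample of $S$ | $N^{1/2}$ | $N^{5/8}$ |
| Samples, past predicates, and cardinalities | $N^{3/8}$ | $N^{1/2}$ |

The two sources together are polynomially better than either one alone, but only if the predicates are retained.

*Problem Statement and Contributions.* We study key–foreign key antijoins with range selections on a static database, with fixed dimensions and fixed Bernoulli sampling ratios. Let $\Phi(k)$ be the expression in the abstract. The statements below ignore polylogarithmic factors, and the lower bounds assume $m\ge\ln^3N$.

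- We prove that the minimax error after $k\le N/\ln^{25}N$ past queries is $\Phi(k)$. Neither histogram feedback nor an optimally designed $k$-bit synopsis gives a better rate (Theorem 2.1).
- We show that past histograms without their predicates do not improve on the sample-only rate, for any $k$ (Theorem 3.3). This covers the way Rusu et al. use the workload.
- We give an exponential-time online estimator whose $j$th largest error is at most $\Phi(j)$ for all $j\le N$, with high probability and on every query sequence (Theorem 7.1).
- We attain the optimal expected error by linear programming when $d=1$ or $m$ is polylogarithmic (Theorem 7.2).

*Organization.* Section 2 defines the problem. Section 3 treats estimators that ignore past predicates. Section 4 outlines the proposed estimator, and Sections 5, 6, and 7 analyze it. Section 8 proves the lower bound. Section 9 discusses related work, and Section 10 concludes.

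## 2. THE WORKLOAD-DRIVEN ESTIMATION PROBLEM

Fix integers $d\ge1$ and $d_0\ge0$, and sampling ratios $p\in(0,1]$ and $q\in[0,1)$. Throughout, $N$ is sufficiently large in terms of these parameters, $\ell=\ln N$, and $[N]=\{1,\dots,N\}$. Implicit constants depend only on the fixed parameters. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide constant powers of $\ell$.

*Data.* The relation $R$ has at most $N$ tuples. Each $r\in R$ has a distinct key and a vector $x_r\in[N]^{d_0}$. The relation $S$ is a bag of at most $N$ tuples, each consisting of a foreign key and a vector in $[N]^d$. Let $P_r$ be the tuples that reference $r$, and assume $m_r:=|P_r|\le m$, where $m\ge1$. The sets $P_r$ are disjoint, as in the generative model of Rusu et al.

*Queries.* A query $Q=(A,B)$ consists of axis-parallel boxes $A\subseteq[N]^{d_0}$ and $B\subseteq[N]^d$, possibly empty. There are at most $N^D$ queries, where $D=2d_0+2d$. Write $P_r\cap B$ for the matches of $r$ whose vectors lie in $B$, and let $X_r(B)=|P_r\cap B|$. The match frequency histogram and the antijoin cardinality are

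$$h_j(Q)=\#\{r:x_r\in A,\ X_r(B)=j\},\qquad a(Q)=h_0(Q).$$

*Samples.* The samples $R'$ and $S'$ retain tuples independently with probabilities $p$ and $q$. They are drawn once and used for all queries. We write $X'_r(B)$ and $h'(Q)$ for the quantities computed from them.

*Workload.* Queries $Q_1,\dots,Q_k,Q$ are drawn independently from an unknown distribution $\mathcal W$, and independently of the samples. An estimator receives the samples, the pairs $(Q_i,a(Q_i))$, and $Q$. It returns $\hat a(Q)$. The minimax error is

$$\mathcal E(N,m,k)=\inf_{\hat a}\ \sup_{R,S,\mathcal W}\ \mathbb E\,|\hat a(Q)-a(Q)|.$$

Define

$$\theta=\min\Big\{1,\frac q{1-q}\Big\},\qquad \Phi(k)=\Big(\frac Nk\Big)^{1-\theta/2}\min\{m,k^{1/d}\}^{(d-1)/2}.$$

The function $\Phi$ is nonincreasing and $k\Phi(k)$ is nondecreasing. Hence

$$1\le\Phi(k')\le\Phi(k)\le (k'/k)\,\Phi(k')\qquad(1\le k\le k'\le N).\tag{1}$$

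**THEOREM 2.1.** *If $m\ge\ell^3$ and $1\le k\le N/\ell^{25}$, then $\mathcal E(N,m,k)=\tilde\Theta(\Phi(k))$. The same rate holds if every past query comes with its histogram $h(Q_i)$. It also holds if the past queries are replaced by an optimally designed $k$-bit synopsis of the database and the samples.*

The upper bounds are proved in Sections 6 and 7, for all $m\ge1$ and $k\le N$. The lower bounds are proved in Section 8.

## 3. ESTIMATORS THAT IGNORE PAST PREDICATES

The sample-only rate is known. We need refined forms of both of its sides: an estimator that reads few histogram bins, and a hard pair of histograms that are fixed rather than random.

### 3.1. A Linear Estimator

For a function $g$ on the nonnegative integers, write $\bar g(j)=\mathbb E\,g(\mathrm{Bin}(j,q))$.

**LEMMA 3.1.** *There is $J=O(\ell^3)$ such that, for every $L\in[1,N]$, some real function $g$ vanishes above $J$ and satisfies*

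$$|g(i)|=\tilde O(L^{(1-\theta)/2}),\qquad |\bar g(j)-\mathbf 1\{j=0\}|=O(L^{-\theta/2})\qquad\text{for all }i,j\ge0.$$

PROOF. For $q=0$, take $g=0$. Otherwise, set $\lambda=(\theta/2)\ln L$, $w_0=1/\theta+1/\ell$, and

$$z(w)=\frac{w-1}{w+1},\qquad \zeta(w)=1-\frac2{q(w+1)},\qquad \kappa(w)=\frac{e^{\lambda(w-1)+(w-1)^2}}{2\pi(w-1)}.$$

Since $z=1-q+q\zeta$, we have $\mathbb E\,\zeta^{\mathrm{Bin}(j,q)}=z^j$. The residue theorem on the strip $0\le\operatorname{Re}w\le w_0$ gives

$$\mathbf 1\{j=0\}=\int_{\mathbb R}(z^j\kappa)(w_0+\mathrm iy)\,dy-\int_{\mathbb R}(z^j\kappa)(\mathrm iy)\,dy.$$

On the imaginary axis $|z|=1$, so the second integral is $O(e^{-\lambda})=O(L^{-\theta/2})$. On the line $w=w_0+\mathrm iy$,

$$|\kappa|=O(\ell L^{(1-\theta)/2})\,e^{-y^2},\qquad |\zeta|^2=1-\frac{4(w_0+1-1/q)}{q|w+1|^2}\le1-\frac4{\ell|w+1|^2}.$$

Thus $g_0(i)=\operatorname{Re}\int(\zeta^i\kappa)(w_0+\mathrm iy)\,dy$ satisfies both bounds.

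For $|y|\le2\sqrt\ell$, we have $|\zeta|^i\le\exp(-\Omega(i/\ell^2))$. The integral of $e^{-y^2}$ over the remaining $y$ is at most $N^{-4}$. Hence $|g_0(i)|\le1/N$ above some $J=O(\ell^3)$. Setting these values to zero preserves both bounds. ∎

Define the sample estimate $s_L(Q)=p^{-1}\sum_i g(i)h'_i(Q)$. It has the linear form used by Joshi and Jermaine [2009] and Rusu et al. [2015].

*Bias and Noise.* Let $J'=\lceil(2/q)(J+4(2d+5)\ell)\rceil$, or $J'=0$ if $q=0$. By the Chernoff bound and a union bound over $(r,B)$, with probability at least $1-N^{-4}$ we have $g(X'_r(B))=0$ whenever $X_r(B)>J'$. On this event,

$$a-s_L=\sum_{r\in R}(\beta_r+\nu_r),\tag{2}$$

where, suppressing the argument $B$,

$$\beta_r(Q)=\mathbf 1\{x_r\in A,\ X_r\le J'\}\big(\mathbf 1\{X_r=0\}-\bar g(X_r)\big),$$

$$\nu_r(Q)=\mathbf 1\{x_r\in A,\ X_r\le J'\}\big(\bar g(X_r)-p^{-1}\mathbf 1\{r\in R'\}\,g(X'_r)\big).$$

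The bias terms $\beta_r$ are deterministic. The noise terms $\nu_r$ have mean zero, and they are independent because the sets $P_r$ are disjoint. Moreover,

$$|\beta_r|=O(L^{-\theta/2}),\qquad|\nu_r|=\tilde O(L^{(1-\theta)/2}).\tag{3}$$

Take $L=N$. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-3}$,

$$\max_Q|a(Q)-s_N(Q)|=\tilde O(N^{1-\theta/2})=\tilde O(\Phi(1)).\tag{4}$$

### 3.2. Two Histograms That Samples Cannot Distinguish

**LEMMA 3.2.** *There is a positive integer $J_1=O(\ell^2)$ with the following property. For every integer $L\in[\ell^{18},N]$, there are histograms $h^+,h^-$ of $L$ outer tuples each, with at most $J_1$ matches per tuple, such that*

$$h_0^+-h_0^-\ge L^{1-\theta/2}/(2\ell^{13}).$$

*If all outer tuples are kept and each match is kept with probability $q$, the two sample histograms have total variation distance at most $1/8$.*

PROOF. For $q=0$, give every tuple no match in $h^+$ and one match in $h^-$. Now let $q>0$, and put $n=L/\ell^{13}\ge\ell^5$, $\alpha=1-1/\ell$, and $J_0=\lceil2\ell^2\rceil$. For a summable sequence $f$, write $f'_i=\sum_jf_j\Pr[\mathrm{Bin}(j,q)=i]$.

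*A real perturbation.* We first construct $f$ with

$$\sum_jf_j=0,\qquad f_0=n^{-\theta/2},\qquad |f_j|\le3\alpha^j,\qquad\|f'\|_1=O(\ell/\sqrt n).\tag{5}$$

For $q\ge1/2$, take $f=n^{-1/2}(1,-1,0,\dots)$. For $q<1/2$, take the Taylor coefficients of

$$f(z)=(1-z)\exp\Big(-\frac{\theta\ln n}2\cdot\frac{1+\alpha z}{1-\alpha z}\Big).$$

The first two properties follow by evaluating at $1$ and $0$. The third follows from Cauchy's estimate, since $|f(z)|\le3$ for $|z|<1/\alpha$.

For the fourth, note that $\sum_if'_i\zeta^i=f(1-q+q\zeta)$. Put $\tilde q=1-\alpha(1-q)$ and $\rho=\tilde q/(\alpha q)$. If $|\zeta|<\rho$, then $v=\alpha(1-q+q\zeta)$ lies in the disc with center $1-\tilde q$ and radius $\tilde q$. On that disc,

$$\operatorname{Re}\frac{1+v}{1-v}\ge\frac1{\tilde q}-1=\frac1\theta-O(1/\ell).$$

Thus $|f(1-q+q\zeta)|=O(n^{-1/2})$, and $|f'_i|=O(n^{-1/2})\rho^{-i}$. Since $\sum_i\rho^{-i}=\tilde q\ell\le\ell$, this proves (5).

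*Rounding.* For $j\ge1$, let $u_j$ be $nf_j$ rounded toward zero, and let $u_0=-\sum_{j\ge1}u_j$. By (5), $\sum_{j>J_0}n|f_j|<1$. Therefore $u$ vanishes above $J_0$, and

$$\|u-nf\|_1\le2J_0+2,\qquad\|u\|_1\le6\ell n,\qquad u_0\ge n^{1-\theta/2}/2.$$

The positive and negative parts $u^+,u^-$ are histograms with equally many tuples, at most $L/2$ each. Let $U^+,U^-$ be their independent sample histograms, and let $V_i=\sum_{j>i}(U_j^+-U_j^-)$. With $e_i$ denoting unit vectors,

$$U^+-U^-=\sum_{0\le i<J_0}V_i(e_{i+1}-e_i).$$

We have $|\mathbb EV_i|\le n\|f'\|_1+2J_0+2$ and $\operatorname{Var}V_i\le\|u\|_1$. Hence $\mathbb E|V_i|=O(\ell\sqrt n)$.

*Masking.* We add the same tuples to both histograms. For each $0\le i<J_0$, add $n_1=\lfloor L/(2J_0)\rfloor$ tuples with $j_i$ matches, where $j_i$ is the least integer with $(j_i+1)q\ge i+1$. Pad to $L$ tuples with unmatched tuples. This defines $h^\pm$, with $h_0^+-h_0^-=u_0$ and at most $J_0/q$ matches per tuple. Let $Z$ be the sample histogram of the added tuples.

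The value $i+1$ is a mode of $\mathrm{Bin}(j_i,q)$, so its probability is at least $1/(j_i+1)$. The ratio of the probabilities of $i$ and $i+1$ is $(i+1)(1-q)/((j_i-i)q)\ge1-q$. Both probabilities are thus at least some $\eta=\Omega(\ell^{-2})$.

Each of these $n_1$ tuples can therefore be generated so that, with probability $2\eta$, a fair coin chooses between $i$ and $i+1$. Let $n_2\sim\mathrm{Bin}(n_1,2\eta)$ be the number of coins. Condition on everything except their outcomes. Shifting $Z$ by $e_{i+1}-e_i$ then shifts a $\mathrm{Bin}(n_2,1/2)$ variable by one. The total variation cost is the largest point probability of that variable, which is at most $(n_2+1)^{-1/2}$. Since $\mathbb E(n_2+1)^{-1}\le1/(2\eta(n_1+1))$,

$$\mathrm{TV}(Z,Z+e_{i+1}-e_i)=O(\ell^2/\sqrt L).$$

Conditioning on $U^\pm$ and applying the triangle inequality gives

$$\mathrm{TV}(Z+U^+,Z+U^-)\le O(\ell^2/\sqrt L)\sum_{i<J_0}\mathbb E|V_i|=O(\ell^5\sqrt{n/L})\le1/8.\qquad∎$$

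### 3.3. Does a Prior over Histograms Help?

Call an estimator *predicate-blind* if it receives the past histograms $h(Q_1),\dots,h(Q_k)$ but not the queries $Q_i$. It may use the samples, the relation sizes, the current query, and further independent queries for which it receives no true counts. The estimator of Rusu et al., run on Bernoulli samples, is of this type.

**THEOREM 3.3.** *For $m\ge\ell^3$ and every $k$, the minimax error of predicate-blind estimators is $\tilde\Theta(N^{1-\theta/2})$.*

PROOF. The upper bound follows from (4), after clipping the estimate to $[0,N]$.

For the lower bound, take $L=\lfloor N/(2J_1)\rfloor$ outer tuples, two points of $[N]^d$, and a uniform sign $\sigma$. At the first point, assign the match counts of $h^\sigma$ to the outer tuples in uniformly random order. At the second, do the same independently with $h^{-\sigma}$. The workload selects either point with probability $1/2$ and places no restriction on $R$.

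Whatever the database is, the past histograms are independent and uniform on $\{h^+,h^-\}$, and the relation sizes are the same. Neither carries information about $\sigma$. At each point, the sampled counts are uniformly arranged given their histogram. The laws of the samples under the two signs are therefore within total variation $1/4$. The expected error is at least $\frac12(1-\frac14)(h_0^+-h_0^-)$. ∎

## 4. PREDICATE-AWARE ESTIMATION

We use the workload to learn the residual $a-s_L$ as a function of the query. The parameter $L$ is set to about $N/k$ rather than $N$. This accepts more bias in exchange for less noise, and the workload then corrects both.

The analysis has three steps. The *representation step* expresses each outer tuple's contribution through few coefficients. The *compression step* shows that $\tilde O(K)$ bits describe the residual to accuracy $\tilde O(\Phi(K))$ on all queries. The *learning step* obtains comparable accuracy from feedback alone, without being given those bits.

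Algorithm 1 uses the decoders of Section 6 and a sufficiently large integer $\Gamma=\tilde O(1)$. Malformed strings decode to zero, and the median of an empty set is zero.

> **ALGORITHM 1: Online Antijoin Estimation**
>
> **Initialization.** For $0\le i\le\log_2N$, set $t_i=\Gamma\Phi(2^i)$. For $i\ge1$, let $\mathcal V_i$ contain all strings of $\Gamma2^i$ bits.
>
> **For each query $Q$:**
> 1. Set $y_0=s_N(Q)$. For $i\ge1$, let $y_i$ be a median of the answers that the decoder for $K=2^i$ gives on the strings in $\mathcal V_i$.
> 2. Find the largest $i$ for which $\bigcap_{j\le i}[y_j-t_j,y_j+t_j]$ is nonempty. Return a point of this intersection, clipped to $[0,N]$.
> 3. On receiving $a(Q)$, delete from each $\mathcal V_i$ the strings whose answers were wrong by more than $t_i$.

## 5. REPRESENTATION STEP

Encode a range $[y^-,y^+]$ by $(y^+,N+1-y^-)$, and a value $y$ by $(y,N+1-y)$. Membership in a box becomes coordinatewise comparison of codes, and queries become vectors $v\in[N]^D$.

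A *dyadic box* is a product of $D$ intervals of the form $(i2^j,(i+1)2^j]\subseteq(0,N]$. There are at most $(2N)^D$ of them, and each point lies in at most $\Lambda=(1+\log_2N)^D$. The binary expansions of the coordinates of $v$ partition $\prod_t(0,v_t]$ into a set $\mathcal D(Q)$ of at most $\Lambda$ dyadic boxes.

Extend a function $F$ on $[N]^D$ by zero wherever a coordinate is zero. Let $F[I]$ be its mixed difference over $I$, that is, the alternating sum of its values at the $2^D$ corners of $I$. Telescoping gives

$$F(Q)=\sum_{I\in\mathcal D(Q)}F[I].\tag{6}$$

Call $F$ an *$r$-term* if $F(Q)=\mathbf 1\{x_r\in A\}\psi(P_r\cap B)$, where $\psi$ vanishes on sets of more than $J'$ tuples. Both $\beta_r$ and every realization of $\nu_r$ are $r$-terms.

We use the following bound of Clarkson and Shor [1989]. *For fixed $d$, the number of subsets of size at most $j$ that can be strictly separated by a hyperplane from the rest of an $n$-point set in $\mathbb R^{2d}$ is $O((n+1)^d(j+1)^d)$.*

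**LEMMA 5.1.** *For each $r$, there is a set $\mathcal I_r$ of $\tilde O((m_r+1)^d)$ dyadic boxes such that $F[I]=0$ for every $r$-term $F$ and every $I\notin\mathcal I_r$.*

PROOF. Let $n=m_r$, and let $\hat y_1,\dots,\hat y_n\in[N]^{2d}$ be the codes of the matches. For $W\subseteq[n]$, let $v_W$ be the coordinatewise maximum of their codes, with $v_\emptyset=(1,\dots,1)$. If $B$ has code $v$, then $W\subseteq P_r\cap B$ exactly when $v_W\le v$.

Break ties by setting $u_s=(n+1)\hat y_s-(s,\dots,s)$. The *closure* of $W\ne\emptyset$ is the set of $s$ with $u_s\le\max_{s'\in W}u_{s'}$ coordinatewise. The empty set is its own closure. Taking the closure does not change $v_W$. For a closed set $T$, let $T^\circ$ consist of the at most $2d$ elements that attain a coordinate maximum of the $u_s$ over $T$. Then $W$ has closure $T$ exactly when $T^\circ\subseteq W\subseteq T$.

By Möbius inversion, write $\psi(T)=\sum_{W\subseteq T}\hat\psi(W)$ for all $T$. Grouping the sets $W$ by their closure gives

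$$\psi(P_r\cap B)=\sum_{T\text{ closed}}\mu(T)\mathbf 1\{v_T\le v\},$$

where

$$\mu(T)=\sum_{T^\circ\subseteq W\subseteq T}\hat\psi(W)=\sum_{E\subseteq T^\circ}(-1)^{|E|}\psi(T\setminus E).$$

In particular, $\mu(T)=0$ if $|T|>J'+2d$.

For integer vectors, $u\le z$ holds exactly when $\sum_t(2d+1)^{u_t-z_t}<2d+\frac12$, and otherwise the sum is at least $2d+1$. After the map $u\mapsto((2d+1)^{u_t})_t$, every closed set is therefore strictly separable. By the Clarkson–Shor bound, there are $\tilde O((n+1)^d)$ closed sets of size at most $J'+2d$.

Let $\hat x_r$ be the code of $x_r$. We have shown that $F$ is a linear combination of indicators of orthants whose apexes $(\hat x_r,v_T)$ come from these small closed sets. The mixed difference of such an indicator over $I$ is zero unless $I$ contains the apex. Let $\mathcal I_r$ consist of the dyadic boxes that contain one of these apexes. This set does not depend on $\psi$. ∎

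## 6. COMPRESSION STEP

Storing the large coefficients directly would cost too much when $m$ is large. We first store a few outer tuples with all their matches, which turns the bias into noise. Tuples with many matches are then too few to contribute much noise, and Lemma 5.1 handles the others.

**THEOREM 6.1.** *For each $K\in[1,N]$, there is a decoder with the following property. For every database, with probability at least $1-N^{-3}$ over the samples, some string of $\tilde O(K)$ bits lets the decoder, given the samples, answer every query with error $\tilde O(\Phi(K))$.*

PROOF. Put $L=N/K$, $M=\min\{m,K^{1/d}\}$, and $n_*=LM^{d-1}$. Independently for each $r$, let $\omega_r=L$ with probability $1/L$, and let $\omega_r=0$ otherwise. Rewrite (2) as

$$a=s_L+\sum_r\omega_r\beta_r+\sum_r\xi_r,\qquad \xi_r=(1-\omega_r)\beta_r+\nu_r.\tag{7}$$

The $\xi_r$ are independent $r$-terms with mean zero. By (3), each value $\xi_r(Q)$ has variance $\tilde O(L^{1-\theta})$ and magnitude $\tilde O(L^{1-\theta/2})$. The same holds for each coefficient $\xi_r[I]$. By Bernstein's inequality, the sum of these values or coefficients over any fixed set of at most $n_*$ tuples has magnitude

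$$\tilde O\big(\sqrt{n_*L^{1-\theta}}+L^{1-\theta/2}\big)=\tilde O(\Phi(K)),\tag{8}$$

except with probability $N^{-D-5}$.

Call $r$ *heavy* if $m_r>M$, and *light* otherwise. If a heavy tuple exists, then $M=K^{1/d}$, and there are at most $N/M=n_*$ heavy tuples. Thus (8) applies to $\sum_{r\text{ heavy}}\xi_r(Q)$ for every $Q$.

For the light tuples, Lemma 5.1 gives

$$\sum_{r\text{ light}}|\mathcal I_r|=\tilde O\Big(M^{d-1}\sum_r(m_r+1)\Big)=\tilde O(NM^{d-1}).$$

Call $I$ *popular* if it belongs to $\mathcal I_r$ for more than $n_*$ light tuples. There are $\tilde O(K)$ popular boxes, and they do not depend on any random choice. Let $c_I=\sum_{r\text{ light}}\xi_r[I]$. Then (8) applies to $c_I$ for every unpopular $I$. All these instances of (8) hold together except with probability $N^{-4}$.

The expectation of $\sum_{r:\omega_r>0}(m_r+1)$ is at most $2K$, so this sum is at most $4K$ with probability at least $1/2$. We can therefore fix $\omega$ so that the sum is at most $4K$ and the conditional failure probability over the samples is at most $2N^{-4}$.

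The string lists $x_r$ and $P_r$ for every $r$ with $\omega_r>0$. It also lists each popular box with $c_I$ rounded to an integer. This takes $\tilde O(K)$ bits. The decoder returns

$$s_L(Q)+\sum_r\omega_r\beta_r(Q)+\sum_{I\in\mathcal D(Q)\text{ popular}}\operatorname{round}(c_I).$$

By (6) and (7), its error consists of the heavy sum, at most $\Lambda$ unpopular coefficients, and at most $\Lambda$ rounding errors. The total is $\tilde O(\Phi(K))$. Including the event needed for (2), the failure probability is at most $3N^{-4}$. ∎

This proves the synopsis upper bound in Theorem 2.1. For $k\ge\Gamma$, take $K=k/\Gamma$. For smaller $k$, use $s_N$. In both cases, apply (1) and clip to $[0,N]$.

## 7. LEARNING STEP

*Arbitrary Query Sequences.* We first analyze Algorithm 1 with no assumption on the workload.

**THEOREM 7.1.** *For every database, with probability at least $1-N^{-2}$ over the samples, the following holds for every query sequence and every $j\le N$: the $j$th largest error of Algorithm 1 is $\tilde O(\Phi(j))$.*

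PROOF. Assume that (4) holds and that Theorem 6.1 succeeds at every level. Say that level $i$ *misses* a query if $|y_i-a(Q)|>t_i$. Level $0$ never misses. A miss at level $i\ge1$ deletes at least half of $\mathcal V_i$, and the string from Theorem 6.1 is never deleted. Hence level $i$ misses at most $\Gamma2^i$ times.

If none of the levels $0,\dots,i$ misses, their intervals all contain $a(Q)$. The point chosen in line 2 then lies in interval $i$, so its error is at most $2t_i$. Consequently, no error exceeds $2t_0$, and fewer than $\Gamma2^{i+1}$ errors exceed $2t_i$.

Given $j$, take the largest $i\ge1$ with $\Gamma2^{i+1}\le j$, or $i=0$ if there is none. The $j$th largest error is at most $2\Gamma\Phi(2^i)$. Since $2^i\ge j/(4\Gamma)$, this is at most $8\Gamma^2\Phi(j)$ by (1). ∎

By (1), the total error on $k\le N$ queries is $\sum_{j\le k}\tilde O(\Phi(j))=\tilde O(k\Phi(k))$. For a random workload, choose $j\in[k]$ uniformly, run Algorithm 1 on $Q_1,\dots,Q_{j-1}$, and then give it $Q$. Its expected error equals the expected average error over $k$ independent queries. The failure event contributes at most $1/N$. Thus $\mathcal E(N,m,k)=\tilde O(\Phi(k))$, which completes the upper bounds in Theorem 2.1.

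*A Polynomial-Time Estimator.* When the residual has only $\tilde O(N)$ nonzero coefficients, linear programming can replace the search over strings.

**THEOREM 7.2.** *Suppose that $d=1$ or that $m$ is at most a fixed power of $\ell$. For $1\le k\le N$, an estimator with polynomial training time has expected error $\tilde O((N/k)^{1-\theta/2})$. Given $h'(Q)$, it answers $Q$ with $\tilde O(1)$ operations.*

PROOF. For each $i\ge0$ with $K=2^i\le k$, put $L=N/K$ and $t_i=\Gamma L^{1-\theta/2}$. Let $y_0=s_N$. For $i\ge1$, let $y_i(Q)=s_L(Q)+\sum_{I\in\mathcal D(Q)}c_I$, where $c$ solves

$$\text{minimize }\|c\|_1\quad\text{subject to}\quad|y_i(Q_j)-a(Q_j)|\le t_i\quad(j=1,\dots,k).$$

The program is feasible by (6), and only $k\Lambda$ variables occur in its constraints. It suffices to compute $g$ to accuracy $1/N$, which takes polynomial time.

Let $n_I=\#\{r:I\in\mathcal I_r\}$. Under either assumption, $\sum_In_I=\tilde O(N)$. With probability at least $1-N^{-3}$, (2) holds and Hoeffding's inequality gives $|\sum_r\nu_r[I]|=\tilde O(L^{(1-\theta)/2}\sqrt{n_I})$ for all $I$. Consider

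$$c_I^*=\sum_r\beta_r[I]+\mathbf 1\{n_I>L\}\sum_r\nu_r[I].$$

Each omitted noise coefficient is $\tilde O(L^{1-\theta/2})$, so $c^*$ is feasible for a suitable $\Gamma$. Also $|c_I^*|=\tilde O(n_IL^{-\theta/2})$. The optimum therefore has norm $\tilde O(NL^{-\theta/2})=\tilde O(Kt_i)$.

Round the optimal vector toward zero to multiples of $t_i/\Lambda$. This changes every prediction by at most $t_i$. The rounded vector consists of $\tilde O(K)$ signed units placed on $(2N)^D$ coordinates, so it belongs to a fixed set $\mathcal C$ of size $\exp(\tilde O(K))$.

Condition on the samples. If a member of $\mathcal C$ errs by more than $2t_i$ with $\mathcal W$-probability above $\eta$, it fits all $k$ past queries within $2t_i$ with probability at most $e^{-\eta k}$. Take $\eta=(\ln|\mathcal C|+3\ell)/k$ and apply a union bound. Except with probability $N^{-3}$,

$$\Pr_Q\big[|y_i(Q)-a(Q)|>3t_i\big]=\tilde O(2^i/k).$$

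Combine the levels as in line 2 of Algorithm 1, using radii $3t_i$. If the first level to miss is $i$, the error is at most $6t_{i-1}$. If none misses, it is at most $6t_{\lfloor\log_2k\rfloor}$. Since $2^it_i$ is nondecreasing, the expected error is at most

$$6t_{\lfloor\log_2k\rfloor}+\sum_{i\ge1}\tilde O(2^it_{i-1}/k)+o(1)=\tilde O\big((N/k)^{1-\theta/2}\big).\qquad∎$$

## 8. LOWER BOUND

We hide about $8b$ random signs in the database using Lemma 3.2. The samples and $b$ additional bits reveal only part of them. Each query then adds up the uncertainty of many signs.

**THEOREM 8.1.** *Let $m\ge\ell^3$, and let $b$ be an integer with $1\le b\le N/\ell^{21}$. There are a fixed $R$, a fixed $\mathcal W$, and a random $S$ with the following property. Give an estimator $R$, the samples, any random data independent of $S$ and the samples, and $b$ bits computed from $S$ and all these inputs. Its expected error on a fresh query from $\mathcal W$ is $\tilde\Omega(\Phi(b))$. Moreover, $X_r(B)=O(\ell^2)$ for all $r$ and all queries in the support of $\mathcal W$.*

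PROOF. Let $J_2=J_1+d$, and let $M$ be the largest power of two not exceeding $\min\{m/J_2,b^{1/d}\}$. Set

$$T=M^{d-1},\qquad C=\lceil8b/M^d\rceil,\qquad G=CM^d\in[8b,9b],\qquad L=\Big\lfloor\frac N{9bJ_2}\Big\rfloor\ge\ell^{18}.$$

Take $h^\pm$ from Lemma 3.2 and write $h_0^\pm=\bar h\pm\Delta$. Then $\Delta\sqrt T=\tilde\Omega(\Phi(b))$. Let $H$ be an $M\times M$ Hadamard matrix.

*Sites.* We need $d$ families of $2M$ points such that a box can select exactly one prescribed point from each family. For $d=1$, use the points $1,\dots,2M$ and singleton ranges.

For $d\ge2$, site $j$ of family $t$ has coordinate $t$ equal to $j$, coordinate $t+1$ equal to $j-2M-1$, and all other coordinates zero. Coordinate indices are cyclic. The box $\prod_t[j_{t-1}-2M-1,\ j_t]$ contains this site exactly when $j\le j_t$ and $j\ge j_t$.

Place $C$ translated copies of the configuration, with their boxes, in disjoint cubes of $[N]^d$. This is possible because $C(4M+1)\le45b\le N$. In family $1$, use only the first $M$ sites. In every other family, label the sites by pairs $(j,\varepsilon)\in[M]\times\{\pm1\}$.

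*Database.* Each copy $c$ has $T$ groups of $L$ outer tuples, indexed by $\gamma=(\gamma_2,\dots,\gamma_d)\in[M]^{d-1}$. Their matches lie at the sites of copy $c$.

- For $t\ge2$, each tuple of group $\gamma$ has one match at site $(j,\varepsilon)$ of family $t$ if $H_{j,\gamma_t}\ne\varepsilon$, and none otherwise.
- For each site $i$ of family $1$, draw a uniform sign $\sigma_{c,i,\gamma}$. At that site, assign the match counts of $h^{\sigma_{c,i,\gamma}}$ to the group in uniformly random order. All these choices are independent.

Every outer tuple has at most $MJ_2\le m$ matches. Both relations have at most $GLJ_2\le N$ tuples.

*Workload.* A query places no restriction on $R$. It selects a uniform copy $c$, a uniform site $i$ in family $1$, and uniform sites $(j_t,\varepsilon_t)$ in the other families. Thus $X_r(B)<J_2$, and the answer is

$$a(c,i,j,\varepsilon)=(C-1)TL+\sum_\gamma(\bar h+\Delta\sigma_{c,i,\gamma})\prod_{t=2}^d\mathbf 1\{H_{j_t,\gamma_t}=\varepsilon_t\}.$$

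Multiply by $\prod_t\varepsilon_t$ and sum over the $2^{d-1}$ choices of $\varepsilon$. The result is a known number plus $\Delta\sqrt T\,Y_{c,i,j}$, where

$$Y_{c,i,j}=\frac1{\sqrt T}\sum_\gamma\sigma_{c,i,\gamma}\prod_{t=2}^dH_{j_t,\gamma_t}.$$

The vector $Y$ is an orthogonal transformation of $\sigma$.

Let $\mathcal O$ denote all inputs of the estimator other than the query, including its coins, and let $E$ be its expected error. Applying the same signed sum to its answers yields a function $\hat Y$ of $\mathcal O$ with

$$\mathbb E|Y_e-\hat Y_e|\le\frac{2^{d-1}E}{\Delta\sqrt T}.\tag{9}$$

Here and below, expectations also average over a uniform coordinate $e$ among the $G$ coordinates.

*Information.* The sample $S'$ splits into independent parts: one for each sign, and one that depends on no sign. By Lemma 3.2 and the random ordering, the two laws of a sign's part are within total variation $1/8$. That part can therefore be simulated from a channel that reveals the sign with probability $1/8$ and otherwise erases it. It carries at most $1/8$ bit about the sign. Since the signs are independent,

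$$\sum_eI(\sigma_e;\mathcal O)\le I(\sigma;\mathcal O)\le G/8+b\le G/4\quad\text{bits}.$$

Pinsker's inequality gives $\mathbb E\big[\mathbb E[\sigma_e\mid\mathcal O]^2\big]\le(2\ln2)/4<1/2$.

Put $V=Y-\mathbb E[Y\mid\mathcal O]$. By orthogonality,

$$\mathbb EV_e^2=\mathbb E\big(\sigma_e-\mathbb E[\sigma_e\mid\mathcal O]\big)^2\ge1/2.$$

A normalized sum of independent signs has fourth moment at most $3$, so $\mathbb EV_e^4\le16\cdot3=48$. Hölder's inequality now gives

$$\mathbb E|V_e|\ge\frac{(\mathbb EV_e^2)^{3/2}}{(\mathbb EV_e^4)^{1/2}}\ge\frac1{20}.$$

Finally, $\mathbb E|V_e|\le2\,\mathbb E|Y_e-\hat Y_e|$ by the triangle and Jensen inequalities. With (9), this yields $E\ge\Delta\sqrt T/(40\cdot2^{d-1})=\tilde\Omega(\Phi(b))$. ∎

Taking $b=k$ proves the synopsis lower bound in Theorem 2.1. For the workload bounds, the $k$ past queries are random data independent of $S$ and the samples. Their histograms have at most $J_2$ bins each, so together they fit in $b=kJ_2\lceil\log_2(N+1)\rceil=O(k\ell^3)$ bits. For $k\le N/\ell^{25}$, Theorem 8.1 applies, and $\Phi(b)=\tilde\Omega(\Phi(k))$ by (1). This completes the proof of Theorem 2.1.

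## 9. RELATED WORK

*Antijoin Estimation.* Jermaine et al. [2005] estimate subset-based queries using an index on the inner relation. Joshi and Jermaine [2009] work from samples alone, and Rusu et al. [2015] add the workload prior studied here. These papers give no minimax bounds. Theorem 3.3 is a worst-case statement and does not conflict with their experiments.

*Limits of Sampling.* Charikar et al. [2000] prove lower bounds for distinct-value estimation. The exponent $\theta$ and the complex-analytic method behind Section 3 come from work on population recovery and distinct elements [Polyanskiy et al. 2017; De et al. 2017; Polyanskiy and Wu 2019]. We do not claim the sample-only rate as new. The masking step of Lemma 3.2 uses the standard Mineka coupling idea [Lindvall 1992]. To our knowledge, the dependence on $k$, $m$, and $d$ in Theorem 2.1 is new.

*Learning from Queries.* Self-tuning histograms [Aboulnaga and Chaudhuri 1999] already learn corrections from predicates and cardinalities. Hu et al. [2022] prove that range selectivities are learnable, and Shen et al. [2026] give online bounds for linear queries. An antijoin becomes linear if an outer tuple and its whole match set are treated as one domain element. The squared-loss bound of Shen et al. then gives an average error that decays as $k^{-1/2}$. Our rate without samples is $Nk^{-(d+1)/(2d)}$, and we also determine how it combines with sampling.

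*Range Synopses.* Counting distinct foreign keys in a box is colored range counting. Kaplan et al. [2008] use orthant decompositions and staircase constructions for the exact problem. These are the closest precedents for Lemma 5.1 and for the sites in Section 8. The map from orthants to halfspaces is standard [Pach and Tardos 2013]. Rahul [2017] studies relative error, and Wei and Yi [2013] study additive error for uncolored counts. With $q=0$ and $m=N$, Theorem 2.1 shows that the best additive error of a $k$-bit colored range counting sketch is $\tilde\Theta(Nk^{-(d+1)/(2d)})$ for $k\le N/\ell^{25}$.

*Proof Techniques.* Combining random sparsification with a low-dimensional approximation follows the entropy bounds for convex hulls of Maurey and of Ball and Pajor [1990]. Algorithm 1 uses halving [Littlestone 1988] over synopses, as in the median mechanism [Roth and Roughgarden 2010], and combines scales in the manner of Lepski [1990]. Theorem 7.2 uses Occam's razor [Blumer et al. 1987]. Recovering hidden bits from counts of conjunctions follows Kasiviswanathan et al. [2010] and Liberty et al. [2016]. In our construction, each bit must also remain hidden from a constant-ratio sample.

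## 10. CONCLUSIONS AND FUTURE WORK

In this article, we determine, up to polylogarithmic factors, the worst-case value of a workload for key–foreign key antijoins with range selections. In the range covered by Theorem 2.1, $k$ past queries with one inner selection attribute act as if the relation were $k$ times smaller. Each further inner attribute costs a factor $\sqrt{\min\{m,k^{1/d}\}}$. Past predicates are necessary for this gain, and past histograms are not.

The results are asymptotic and concern absolute error. The hidden factors are large, especially for small positive $q$, and we make no claim about practical performance. We do not treat fixed-size samples or lower bounds for $m<\ln^3N$. The main open question is whether the optimal rate can be reached in polynomial time when $d\ge2$ and $m$ is large.
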